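# A Sample-Path Proof of Threshold Optimality for Replacement Under Environment-Driven Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ulukus, Kharoufeh and Maillart (2012) considered a system that wears at a rate set by a finite Markov environment and is inspected at exponential intervals. A preventive replacement takes effect one period after it is ordered, while a reactive replacement is immediate and more expensive; both costs are constant. They proved that the expected discounted cost is minimized by a policy with one degradation threshold per environment state. We give a short, self-contained proof under the same assumptions. A less worn system copies the decisions of a more worn one, except that it orders a preventive replacement when only the other has failed. It then never becomes the more worn of the two and never pays more. This observation replaces the original analysis of value iteration. A separate three-state example disproves the same authors' conjecture that the thresholds are monotone whenever the environment and the wear rates are.

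## 1 Introduction

When the wear of a component and its operating conditions can both be measured, a natural maintenance rule is to order a replacement once the wear reaches a limit that depends on those conditions. Ulukus, Kharoufeh and Maillart [9, Theorem 2] proved that such a rule is optimal in a discounted model with Markov-modulated wear, in which preventive replacement is cheaper than reactive replacement. The objective of this note is to give a simpler proof of their theorem.

Control limits for Markovian deterioration go back to Derman [4]. Waldmann [10] and Özekici [8] established them for systems in random environments. Among the successors of [9], Flory et al. [6] treat a partially observed environment under the average cost criterion. Abdul-Malak and Kharoufeh [1] treat several systems in a shared environment, with setup and downtime costs. In that model they prove that the cost is monotone in the degradation and obtain monotone policies for a single system. For the model of [9] itself, we know of no proof other than the original.

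The difficulty in that model is the timing of the two kinds of replacement. Failure provides a new system now, whereas a preventive order provides one a period later, when the environment may have changed. It is therefore not evident that a failed system is worse than a working one. In [9], this inequality is proved for each iterate of an implicit value iteration scheme, jointly with the monotonicity of that iterate. The proof distinguishes which action is optimal for a new system and bounds the resulting integral. A convergence result of Bertsekas and Shreve [2] then carries monotonicity to the limit.

We instead run two systems on one sample path and compare their costs period by period. The comparison involves no iterates, integrals or limits. It uses only that preventive replacement is the cheaper kind and that no wear level is below zero. Letting one system imitate another is a standard technique in the control of queues (see Liu et al. [7]). Its closest use known to us is by Drent et al. [5, Lemma 2], where a less deteriorated machine follows the production policy of a more deteriorated one until a breakdown or a scheduled maintenance. Our contribution is an imitation rule that continues through failures despite the difference in timing. The final step, from a monotone cost to a threshold, is the usual one and is also used in [9].

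Sections 2 and 3 describe the model, and Section 4 contains the complete proof. Section 5, which the proof does not need, gives a counterexample to Conjecture 1 of [9]. Section 6 concludes.

## 2 Degradation Model

We use the model of [9]. The environment is a continuous-time Markov chain on $S=\{1,\dots,m\}$ with generator $Q=[q_{ij}]$. In state $i$ the system wears at rate $r_i>0$, and it fails when its wear reaches $\psi>0$. Inspections take place at the epochs of a uniformization of the chain, with a positive rate $q\ge\max_i|q_{ii}|$ and transition matrix $P=[p_{ij}]=I+Q/q$.

Let $Z_n$ be the environment at inspection $n\geq 0$, and let $Y_n$ be the wear generated between inspections $n$ and $n+1$. Write $H_n=(Z_0,Y_0,\dots,Y_{n-1},Z_n)$. Given $H_n$, with $Z_n=i$, the variables $Z_{n+1}$ and $Y_n$ are independent. The first has distribution $(p_{ij})_{j\in S}$, and the second has distribution function

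$$F_i(y)=1-e^{-qy/r_i},\qquad y\ge0 .$$

Maintenance decisions have no effect on the sequence $(Z_n,Y_n)$.

## 3 Markov Decision Process Formulation

Let $X_n\ge 0$ be the wear found at inspection $n$. If $X_n\ge\psi$, the system is replaced at once at cost $c_2$. In either case the decision maker then waits ($A_n=0$) or pays $c_1$ for a replacement at the end of the period ($A_n=1$), where $0<c_1<c_2$. The cost of period $n$ and the next wear level are thus

$$C_n=c_2\mathbf 1\{X_n\ge\psi\}+c_1A_n,\qquad X_{n+1}=(1-A_n)\bigl(X_n\mathbf 1\{X_n<\psi\}+Y_n\bigr). \tag{1}$$

For an initial state $(X_0,Z_0)=(x,i)$, a *policy* specifies each $A_n$ as a Borel function of $H_n$. This covers all rules based on past states and actions. To allow randomization, append independent random numbers to the histories; nothing below changes. The goal is to minimize $\mathbb E\sum_{n\ge0}\lambda^nC_n$, where $0<\lambda<1$.

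The optimality equation, which is equation (3) of [9], is

$$V(x,i)=\begin{cases}\min\{R(i),W(x,i)\}, & 0\le x<\psi,\\ c_2+V(0,i), & x\ge\psi,\end{cases} \tag{2}$$

where the costs of replacing and of waiting are

$$R(i)=c_1+\lambda\sum_j p_{ij}V(0,j),\qquad W(x,i)=\lambda\sum_j p_{ij}\int_0^\infty V(x+y,j)\,\mathrm dF_i(y).$$

For $x<\psi$, put $a(x,i)=1$ if $R(i)\le W(x,i)$, and $a(x,i)=0$ otherwise. The *stationary policy $a$* takes this action at each inspection, using $a(0,i)$ after a reactive replacement.

## 4 Structural Results

The first result is the standard verification argument for discounted problems (see Blackwell [3]). It has no structural content, and we prove it only to keep the note self-contained.

**Lemma 1** *Equation (2) has a unique bounded Borel solution $V$. It is the minimum expected discounted cost, and the stationary policy $a$ attains it.*

*Proof.* Substituting the first line of (2) into the second gives the equivalent equation

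$$V(x,i)=\min_{b\in\{0,1\}}\mathbb E\bigl[C_0+\lambda V(X_1,Z_1)\mid X_0=x,\ Z_0=i,\ A_0=b\bigr].$$

The right side is a $\lambda$-contraction on bounded Borel functions in the supremum norm, so it has a unique fixed point. Every policy satisfies $V(X_n,Z_n)\le C_n+\lambda\,\mathbb E[V(X_{n+1},Z_{n+1})\mid H_n]$, with equality under $a$. Multiplying by $\lambda^n$, taking expectations and summing gives $V(x,i)\le\mathbb E\sum_n\lambda^nC_n$, again with equality under $a$. ∎

The next proposition is the key step. Primes refer to a second system driven by the same sequence $(Z_n,Y_n)$.

**Proposition 1** *Let $0\le x\le x'$. For every policy $(A'_n)$ started from $(x',i)$, there is a policy $(A_n)$ started from $(x,i)$ such that $C_n\le C'_n$ for all $n$ on every sample path. In particular, $V(x,i)\le V(x',i)$.*

*Proof.* Define

$$A_n=\begin{cases}1, & \text{if } X_n<\psi\le X'_n,\\ A'_n, & \text{otherwise.}\end{cases}$$

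This is a policy because $X_n$, $X'_n$ and $A'_n$ are determined by $H_n$. Suppose that $X_n\le X'_n$, as is true for $n=0$. If $X_n<\psi\le X'_n$, then $C_n=c_1<c_2\le C'_n$ and $X_{n+1}=0\le X'_{n+1}$. Otherwise the systems are both working or both failed, and they take the same action, so (1) gives $C_n=C'_n$ and $X_{n+1}\le X'_{n+1}$. Hence the order persists and $C_n\le C'_n$ for all $n$. For the last assertion, take $(A'_n)$ to be optimal. ∎

The main theorem of [9] now follows. As in that paper, no monotonicity is required of the environment or of the rates.

**Theorem 1** *(Ulukus et al. [9, Theorem 2].) In the model of Sections 2 and 3, each $i\in S$ has a threshold $\ell(i)\in[0,\psi]$ such that the optimal policy $a$ satisfies, for $0\le x<\psi$,*

$$a(x,i)=\begin{cases}1, & x\ge\ell(i),\\ 0, & x<\ell(i).\end{cases}$$

*Proof.* By Proposition 1, $W(x,i)$ is non-decreasing in $x$. It is also continuous, since each integral in its definition equals $(q/r_i)e^{qx/r_i}\int_x^\infty V(u,j)e^{-qu/r_i}\,\mathrm du$. Take $\ell(i)$ to be the least $x\in[0,\psi)$ with $W(x,i)\ge R(i)$, or $\psi$ if there is none. ∎

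**Remark 1** The convention of replacing in a tie matters only at $x=\ell(i)$. Indeed, if $u<\psi\le u'$, the imitating system saves at least $c_2-c_1$ in period $0$, so $V(u',j)-V(u,j)\ge c_2-c_1$. Hence, for $x<x'<\psi$,

$$W(x',i)-W(x,i)\ge\lambda(c_2-c_1)\bigl[F_i(\psi-x)-F_i(\psi-x')\bigr]>0 .$$

## 5 Numerical Example

Conjecture 1 of [9] asserts that $\ell(i)$ is non-increasing in $i$ whenever the environment is stochastically monotone and $r_i$ is non-decreasing in $i$. The following example, which can be checked by hand, shows that Theorem 1 cannot be strengthened in this way.

**Example 1:** Take $\psi=1$, $q=2$, $\lambda=1/2$, $c_1=1$, $c_2=4$, $(r_1,r_2,r_3)=(1,1,4)$ and

$$Q=\begin{bmatrix}-1&1&0\\1&-2&1\\0&1&-1\end{bmatrix},\qquad P=\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

The rows of $P$ are stochastically increasing. This property passes to powers and mixtures, and hence to $e^{tQ}$, so the environment is monotone. We show that $0=\ell(3)<\ell(1)<\ell(2)$.

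Put $D_j=R(j)-V(0,j)\ge0$, so that $D_j>0$ exactly when $\ell(j)>0$. Proposition 1 gives $W(0,j)\ge R(j)-c_1$, and hence $D_j\le1$. With $s_i(x)=e^{-2(1-x)/r_i}$, equation (2) gives, for $x<1$,

$$W(x,i)-R(i)=2s_i(x)-1+\frac12\sum_jp_{ij}\int_0^{1-x}\bigl[V(x+y,j)-V(0,j)\bigr]\,\mathrm dF_i(y). \tag{3}$$

For $y<1-x$ the integrand lies in $[0,D_j]$, and it equals $D_j$ if $x\ge\ell(j)$.

The right side of (3) is at least $2s_i(x)-1$. This is positive for $x$ near $1$, so $\ell(1)<1$. It is also positive at $(x,i)=(0,3)$, so $\ell(3)=0$ and $D_3=0$. At $x=0$ and $i\in\{1,2\}$, the right side of (3) is at most $2e^{-2}-\tfrac12<0$. Thus $\ell(1)$, $\ell(2)$ and $D_2$ are positive.

Now let $x=\ell(1)\in(0,1)$, so that $W(x,1)=R(1)$ by continuity. Suppose that $\ell(2)\le x$. Then every integrand in (3) equals its $D_j$. Since $r_1=r_2$, subtracting (3) for $i=1$ from (3) for $i=2$ gives

$$W(x,2)-R(2)=\tfrac14\bigl(1-s_1(x)\bigr)(D_3-D_2)<0 .$$

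This says that $x<\ell(2)$, a contradiction. Therefore $\ell(1)<\ell(2)$. Intuitively, a replacement ordered in state 2 may arrive in state 3, where a new system is worth no more than an old working one.

The equality $r_1=r_2$ is not essential. Fix $x\in(\ell(1),\ell(2))$. Then $W(x,2)<R(2)$, and $W(x,1)>R(1)$ by Remark 1. A slight increase in $r_2$ changes the density of $F_2$ by a small amount $\eta$ in $L^1$. By the contraction property, it changes $V$ by at most $\lambda\eta\|V\|_\infty/(1-\lambda)$. Both strict inequalities survive for small $\eta$, so $\ell(1)<\ell(2)$ also occurs with strictly increasing rates.

## 6 Conclusions

Threshold optimality in the model of [9] comes from one imitation rule: when only the more worn system fails, the less worn one orders a preventive replacement. The pathwise comparison in Proposition 1 holds for any nonnegative wear increments that are unaffected by the decisions and by the current wear. The Markov property and discounting serve only to obtain an optimal stationary policy. The exponential distribution serves only to settle ties and the action at the threshold itself.

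The dependence of the thresholds on the environment is more delicate. By Example 1, a monotone environment and ordered rates do not suffice to order the thresholds, so any result of that kind for this model needs a further hypothesis.
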